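# Setwise versus Pairwise: An Independence Theorem and a Separation for Collaborative Ranking from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders for implicit feedback are commonly trained by multiplying the probabilities of many comparisons as though they were independent. SetRank (Wang et al. 2020) rests on the thesis that this is harmless when each positive item is compared with the whole set of unobserved items, and harmful when items are compared in pairs. Neither kind of comparison is actually independent. We prove precise forms of both halves of the thesis.

Consider any distribution of $J$ positives among $M$ items with click probabilities at most $\rho\le1/4$. We show that the SetRank product satisfies the exponential inequality of a true likelihood when raised to a power of order $\kappa^{-1}\log(1/\rho)/\log(J/\rho)$. Here $\kappa$ measures the clumping of clicks and is constant for the standard models. This order is optimal, and nothing depends on $M$ or on the range of the scores. Risk bounds follow for arbitrary model classes.

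Under the conditional Poisson model, SetRank has efficiency $1-O(\rho^2)$, while every monotone pairwise loss with a negative slope at zero has worst-case efficiency $O(J/M)$. The gap persists in matrix factorization. On a correctly specified rank-one model, every global minimizer of Bayesian Personalized Ranking has constant precision regret, even with order $\sqrt M$ clicks per user and arbitrarily many users. The regret of SetRank is $O(\log J/\sqrt J)$.

## 1 Introduction

Most of the data available to a recommender system is implicit. For each user, it consists of a small unordered set of positive items inside a large catalog. Collaborative ranking turns these sets into personalized rankings. Its basic design decision is how to break a set into comparisons that a model can be trained on.

The pairwise approach, represented by Bayesian Personalized Ranking (BPR; Rendle et al. 2009), compares every positive item with every unobserved item. Several weaknesses are known. Pairwise losses can be inconsistent under general preference distributions (Duchi, Mackey, and Jordan 2010). The weights given to pairs affect the accuracy of rank breaking (Khetan and Oh 2016). Long-tailed popularity slows the stochastic optimization of BPR (Rendle and Freudenthaler 2014). These results leave open whether BPR can fail to rank when its model is correct, users are plentiful, and its objective is minimized exactly.

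The listwise approach uses a distribution over permutations. Wu, Hsieh, and Sharpnack (2018) and Oh, Thekumparampil, and Xu (2015) give risk bounds for ordered lists with bounded scores. Implicit feedback consists of ties, whose exact likelihood is usually computed by numerical integration (Ma et al. 2021).

Wang et al. (2020) proposed a third approach, SetRank, with one comparison between each positive item and the entire unobserved set. The same loss appears in extreme classification as the decoupled softmax (Gupta et al. 2024). Wang et al. assume that these comparisons are independent, and attribute their advantage over BPR to this assumption. However, the assumption fails in their own generative model. With three equally scored items and two positives, each positive set has probability $1/3$, whereas the product in their Theorem 1 equals $1/4$.

The product is instead a pseudo-likelihood in the sense of Besag (1975). Entropy contraction compares such objectives with the likelihood at the population level (Cryan, Guo, and Mousa 2021; Koehler, Heckett, and Risteski 2023). That comparison does not tell us whether the $J$ dependent factors of one user fluctuate like $J$ observations or like one.

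In this paper, we determine how far the independence assumption can be trusted, and we prove that the advantage over pairwise ranking is real. Our contributions are as follows.

- We prove a likelihood-type inequality for SetRank under arbitrary sparse distributions of positive sets, with an exponent of optimal order. A converse identifies the property of the distribution that the inequality requires.
- We derive risk bounds for the SetRank posterior and for the SetRank minimizer over any model class, and convert them to bounds on precision regret.
- We separate SetRank from pairwise losses by a factor of order $M/J$ in efficiency. We also show that BPR matrix factorization has constant regret on data where the regret of SetRank vanishes. To our knowledge, these are the first separations between the two approaches.

## 2 Setwise Collaborative Ranking without Independence

### 2.1 Problem Formulation

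There are $N$ independent users and $M$ items. We first consider one user. The positive set $P$ is a random $J$-subset of $[M]$ with an arbitrary law $\mu$, and $O=[M]\setminus P$. The click probabilities are $\pi_a=\Pr(a\in P)$, so $\sum_a\pi_a=J$. For $f\in\mathbb R^M$, write
$$f(A)=\sum_{a\in A}f_a,\qquad \tilde f=f(P)-\mathbb Ef(P).$$
The letters $c,C$ denote positive absolute constants, which may change from line to line. We make one standing assumption.

**Assumption 1.** For some $\rho\le1/4$, we have $0<\pi_a\le\rho$ for all $a$.

Click probabilities may be arbitrarily small, so any long tail is allowed. Some sparsity is needed to distinguish the approaches, since SetRank equals BPR when $|O|=1$.

Two laws serve as examples.

- In the *exponential race* used by Wang et al., items have independent exponential clocks and $P$ contains the first $J$ to ring.
- In the *conditional Poisson law* with scores $x$ (Hájek 1964), $\mu(P)\propto e^{x(P)}$. This is the law of independent logistic clicks conditioned on their number.

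We call $\mu$ *ordered* if the items can be listed so that replacing an item of a set by an earlier item outside it never lowers the probability of the set.

Given scores $x$, let $A_x$ be the $n$ highest-scored items, with ties broken by index. Its expected precision on a fresh positive set is $\pi(A_x)/n$. Let $\bar\pi_n$ be the best possible value, and define the precision regret
$$\mathrm{Reg}_n(x)=\bar\pi_n-\pi(A_x)/n.$$

### 2.2 Optimization Criteria

We absorb any link function into the scores. The SetRank product and loss are
$$Q_x(P)=\prod_{j\in P}\frac{e^{x_j}}{e^{x_j}+\sum_{k\in O}e^{x_k}},\qquad \ell(x;P)=-\log Q_x(P).$$
A pairwise loss has the form $\sum_{j\in P,\,k\in O}\psi(x_j-x_k)$. BPR uses $\psi(t)=\log(1+e^{-t})$.

Under the conditional Poisson law, both criteria are correctly specified. If one uniformly chosen positive is hidden, its conditional law given the others is the SetRank factor. Given that exactly one of $j,k$ is positive, it is $j$ with the BPR probability $e^{x_j}/(e^{x_j}+e^{x_k})$.

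For other laws, we first identify what SetRank estimates.

**Theorem 1.** *The expected SetRank loss has a minimizer $x^*$, unique up to a common shift. The shift can be chosen so that $w=e^{x^*}$ satisfies*
$$\pi_a\le w_a\le\pi_a+2\pi_a^2 .$$
*Define*
$$d(x)=\inf_{s\in\mathbb R}\sum_a\Big(\sqrt{w_a}-\sqrt{\min\{e^{x_a+s},1\}}\Big)^2 .$$
*Then $\mathrm{Reg}_n(x)\le5\sqrt{\bar\pi_n\,d(x)/n}+2\rho\bar\pi_n$ for all $x$ and $n$. If $\mu$ is ordered, the last term can be dropped.*

Thus $d$ is a squared Hellinger distance between click intensities, and it controls the top of the ranking. Under a conditional Poisson law, the expected loss is a conditional cross-entropy, so $x^*$ is the true score vector up to a shift.

### 2.3 Theoretical Analysis

Put $\zeta(t)=e^t-1-t$ and $\xi(t)=\zeta(|t|)$. The *clumping constant* of $\mu$ is the smallest $\kappa\ge1$ such that
$$\log\mathbb Ee^{\tilde f}\le V_\kappa(f):=\frac1\kappa\sum_a\pi_a\,\xi(\kappa f_a)\qquad\text{for all }f.\tag{1}$$
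Informally, sums over clicks fluctuate no more than if clicks arrived in independent bundles of size $\kappa$. Condition (1) is a variant of entropic independence (Anari et al. 2021).

**Proposition 1.** *Every law has $\kappa\le J$. Conditional Poisson laws have $\kappa\le2$, and exponential races have $\kappa\le81$. Both families are ordered.*

For a true likelihood, the expected square root of the likelihood ratio is at most one and decays exponentially in the Hellinger distance. Much of the finite-sample theory of likelihood methods follows from this fact. Its analogue for a general loss is called the central condition (van Erven et al. 2015). Our main theorem establishes it for SetRank. Let
$$\gamma=\frac{\log(1/\rho)}{\log(J/\rho)}\in(0,1].$$

**Theorem 2.**

*(i) For every $0<\eta\le c\gamma/\kappa$ and every $x\in\mathbb R^M$,*
$$\mathbb E\left[\left(\frac{Q_x(P)}{Q_{x^*}(P)}\right)^{\eta}\right]\le\exp\big(-c\,\eta\,d(x)\big).\tag{2}$$

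*(ii) Conversely, suppose $\rho\le1/192$ and $0<\eta\le1$. If the left side of (2) is at most one for all $x$, then $\eta\le16/\kappa$.*

*(iii) Let $M\ge4J$, let $\rho=J/M$, and let $s$ divide both $J$ and $M$. There is a law with $3s/4\le\kappa\le2s$ for which the left side of (2) exceeds one for some $x$ whenever $\eta>8\gamma/\kappa$.*

Part (iii) shows that $\gamma/\kappa$ is the optimal order jointly in $J$, $\rho$ and $\kappa$. If $\rho\le\min\{J^{-0.1},1/192\}$, then $\gamma\ge1/11$, and parts (i) and (ii) determine the best exponent in $(0,1]$ for each individual law up to constants. In that regime, setwise comparisons can be treated as independent exactly when $\kappa$ is bounded.

We now return to $N$ users. Their laws may differ, and $J,\rho,\kappa$ denote common upper bounds. Fix $\eta=c\gamma/\kappa$ as in (i). For a score matrix $X$, set
$$L(X)=\sum_i\ell(X_i;P_i),\qquad \mathcal R(X)=\mathbb E[L(X)-L(X^*)],\qquad d(X)=\sum_i d_i(X_i).$$

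**Theorem 3.** *For any prior $\Pi$, the tempered posterior $\hat\Pi(dX)\propto e^{-\eta L(X)}\Pi(dX)$ satisfies*
$$\mathbb E\,\mathbb E_{X\sim\hat\Pi}\,d(X)\le C\inf_{\Pi'}\Big\{\mathbb E_{X\sim\Pi'}\mathcal R(X)+\frac{\mathrm{KL}(\Pi'\|\Pi)}{\eta}\Big\}.$$
*If $\hat X$ minimizes $L$ over a class $\mathcal X$ with an entrywise $\epsilon$-cover of size $\mathcal N$, where $\epsilon\le1$, then*
$$\mathbb E\,d(\hat X)\le C\Big(\inf_{X\in\mathcal X}\mathcal R(X)+\frac{\log\mathcal N}{\eta}+NJ\epsilon\Big).$$

The class may consist of neural networks or matrix factorizations. For example, take rank-$r$ factors with entries bounded by $B\ge1$, and suppose $X^*\in\mathcal X$. The average divergence per user is then at most $Cr(M+N)\log(2rBJ)/(\eta N)$. The score range enters only through a logarithm. This matters because long-tailed popularity forces a large range.

## 3 Comparison with Pairwise Approaches

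Throughout this section the data follow a conditional Poisson law, so BPR is not handicapped by misspecification.

### 3.1 Statistical Efficiency

In the model with scores $x+\theta f$, the likelihood score at $\theta=0$ is $\tilde f$. Suppose the derivative $U$ of a loss in direction $f$ has mean zero. Its *efficiency* is $\mathrm{corr}^2(U,\tilde f)$, the fraction of the Fisher information that it retains (Godambe 1960). The reciprocal is the asymptotic factor by which the sample must grow to match the likelihood.

**Theorem 4.**

*(i) For every conditional Poisson law satisfying Assumption 1 and every nonconstant $f$, SetRank has efficiency at least $\max\{c,\,1-C\rho^2\}$.*

*(ii) Let $\psi$ be nonincreasing, bounded below, and differentiable at zero with $\psi'(0)<0$. Let $M>h\ge4J$, with $M$ and $h$ even. There are a conditional Poisson law with $\rho=J/h$ and a direction $f$ for which the pairwise loss has efficiency at most $9h/(M-h)$.*

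Part (ii) covers the logistic, hinge, exponential and sigmoid losses, and allows $\psi$ to be tuned to $M$ and $J$. Taking $h=4J$ gives efficiency $O(J/M)$. All users in the example have the same law, so the loss is not caused by unequal activity levels.

### 3.2 Matrix Factorization

Consider rank-one factorization with item biases, with all parameters learned:
$$\mathcal X_b=\{X_{ia}=\beta_a+u_iv_a:\ |u_i|\le1,\ |v_a|\le b,\ |\beta_a|\le M^3\}.$$

**Theorem 5.** *There are absolute constants $b,c,C>0$ with the following property. Let $J\ge2$, $M\ge CJ^2$, and $N\ge CM\log M$, with $N$ even. There is a score matrix in $\mathcal X_b$ for which:*

*(i) The SetRank minimizer over $\mathcal X_b$ satisfies*
$$\mathbb E\,\frac1N\sum_i\mathrm{Reg}_J(\hat X_i)\le\frac{C\log J}{\sqrt J}.$$

*(ii) With probability at least $1-1/M$, every global minimizer of the BPR loss over $\mathcal X_b$ satisfies*
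$$\frac1N\sum_i\mathrm{Reg}_J(\hat X_i)\ge c.$$

The cause is the dependence between pairs. In the example, a click on a popular item has about $J$ serious competitors, so BPR effectively counts it $J$ times. A click in the tail is counted about $M$ times. When $M\gg J^2$, one uninformative tail click outweighs the rest of the user's history. We show that it determines the fitted user factor exactly for a constant fraction of users. SetRank gives each click a weight of order one.

## 4 Conclusion

We showed that setwise comparisons, although dependent, satisfy the exponential inequality that underlies likelihood inference, and we determined the order of the best exponent. We then separated SetRank from pairwise losses in efficiency, and from BPR in the precision of matrix factorization. The results concern the full losses and exact minimizers. They do not cover SetRank with sampled negatives, and they do not assert a separation from listwise losses.

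## Appendix

We use the following facts about $\xi$. It is even and convex, $\zeta(t)\le\xi(t)\le e^t+e^{-t}-2$, and
$$\xi(\lambda t)\le\lambda^2\xi(t)\qquad(0\le\lambda\le1).\tag{3}$$
In particular, $V_\kappa$ is nondecreasing in $\kappa$.

### Proof of Theorem 1

Write $L_j=O\cup\{j\}$ for $j\in P$.

**Existence and uniqueness.** Let $A$ be a nonempty proper set of items. With positive probability, some item outside $A$ is positive and some item of $A$ is unobserved. Otherwise, since $|P|$ is fixed, we would always have $P\subseteq A$ or always have $A\subseteq P$, contrary to Assumption 1.

A score vector of range $R$ has a gap of at least $R/M$ between consecutive sorted scores. Taking $A$ to be the items above this gap shows that the expected loss tends to infinity with $R$. So a minimizer exists. The second derivative of $\ell$ in direction $f$ is a sum of variances of $f$ on the lists $L_j$. It vanishes only for constant $f$, which gives uniqueness up to a shift.

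**Bounds on $w$.** Choose the shift so that $\mathbb E\sum_{j\in P}1/w(L_j)=1$. Stationarity gives
$$\pi_a=w_a(1-q_a),\qquad q_a=\mathbb E\sum_{j\in P}\frac{\mathbf 1\{a\in P\setminus\{j\}\}}{w(L_j)}.$$
Thus $w_a\ge\pi_a$, and $w(O)\ge J-\pi(P)\ge3J/4$. It follows that $q_a\le4\pi_a/3\le1/3$. Hence $w_a\le3\pi_a/2$ and $w_a-\pi_a=w_aq_a\le2\pi_a^2$.

For later use, let $p_j(a)=w_a/w(L_j)$ for $a\in L_j$. We have shown that
$$\frac{3J}4\le w(O)\le w(L_j)\le\frac{3J}2,\qquad \frac{2\pi_a}{3J}\le p_j(a)\le\frac{2\pi_a}{J}\quad(a\in L_j).\tag{4}$$

**Regret.** Let $A^*$ be an optimal $n$-set. For every $s$, the set $A_x$ maximizes $\sum_{a\in A}\min\{e^{x_a+s},1\}$ among $n$-sets. Two applications of the Euclidean triangle inequality give $\sqrt{w(A^*)}\le\sqrt{w(A_x)}+2\sqrt{d(x)}$. Therefore
$$w(A^*)-w(A_x)\le4\sqrt{w(A^*)d(x)}\le5\sqrt{n\bar\pi_n d(x)}.$$
Since $\pi\le w\le(1+2\rho)\pi$, the general bound follows.

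Now suppose $\mu$ is ordered and $j$ precedes $k$. Then $\pi_j\ge\pi_k$. If $w_j<w_k$, exchange these two weights. The loss is unchanged on sets containing both items or neither. For each $(J-1)$-set $D$ avoiding both, the loss on $D\cup\{j\}$ falls by the amount that the loss on $D\cup\{k\}$ rises. So the expected loss does not increase, contradicting uniqueness. Hence $w_j\ge w_k$.

Next, write
$$q_a=\sum_{D\ni a,\ |D|=J-1}\frac{\Pr(D\subset P)}{w([M]\setminus D)}.$$
For $D$ containing $k$ but not $j$, replacing $k$ by $j$ cannot decrease the numerator or increase the denominator. Thus $q_j\ge q_k$, and $w_j-\pi_j\ge w_k-\pi_k$. Taking $A^*$ to be the first $n$ items gives $\pi(A^*)-\pi(A_x)\le w(A^*)-w(A_x)$. ∎

### Proof of Proposition 1

**General laws.** By convexity, $e^{f(P)}\le J^{-1}\sum_{j\in P}e^{Jf_j}$. Taking expectations and using $\log t\le t-1$ gives (1) with $\kappa=J$.

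**Conditional Poisson laws.** These are clearly ordered. They are strongly Rayleigh and hence negatively associated (Borcea, Brändén, and Liggett 2009). Consequently, if all entries of $f$ have the same sign, then $\mathbb Ee^{f(P)}\le\prod_a(1-\pi_a+\pi_ae^{f_a})$, and so $\log\mathbb Ee^{\tilde f}\le V_1(f)$. Splitting a general $f$ into its positive and negative parts and applying Cauchy–Schwarz gives $\kappa\le2$.

**Exponential races.** Normalize the rates to a probability vector $\lambda$. The race picks items sequentially, with probabilities proportional to $\lambda$ among those remaining. In the probability of any sequence, replacing an item by one of higher rate increases a numerator and decreases later denominators. So the law is ordered.

Since $\pi_a\ge1-(1-\lambda_a)^J$, we have $J\lambda_a\le-\log(1-\pi_a)\le4\pi_a/3\le1/3$. Each of the first $J$ picks therefore has conditional law at most $3\lambda/2$. Put $\bar f=\sum_a\lambda_a|f_a|$.

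Condition on the set $A$ of the first $l-1$ picks. Run a fresh race outside $A$. Let $D$ consist of $A$ and the first $J-l$ finishers, and let $a'$ be the next finisher. Given that the $l$-th pick is $a$, the final set can be realized as $D\cup\{a\}$ if $a\notin D$, and as $D\cup\{a'\}$ otherwise. Hence
$$\big|\mathbb E[f(P)\mid A,a]-\mathbb E[f(D)\mid A]\big|\le|f_a|+\tfrac32\bar f.$$
The $l$-th Doob martingale difference $Z_l$ of $f(P)$ thus satisfies $|Z_l|\le|f_a|+\frac92\bar f$. By convexity and (3),
$$\mathbb E[e^{Z_l}\mid A]-1\le\mathbb E[\xi(Z_l)\mid A]\le\tfrac34\sum_a\lambda_a\xi(2f_a)+\tfrac12\xi(9\bar f)\le\tfrac34\sum_a\lambda_a\xi(9f_a).$$
Multiplying over $l$ gives $\log\mathbb Ee^{\tilde f}\le\sum_a\pi_a\xi(9f_a)\le V_{81}(f)$. ∎

### Proof of Theorem 2

The derivative of $\log Q_x(P)$ at $x^*$ in direction $f$ is
$$U_f=\sum_{j\in P}(f_j-\mathbb E_{p_j}f).$$
Stationarity gives $\mathbb EU_f=0$. We first show that $U_f$ is close to the linear statistic $\tilde f$.

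**Lemma 1.** *For every $f$, $\ \log\mathbb E\exp(U_f-\tilde f)\le2V_\kappa(48\rho f)$.*

*Proof.* Products of vectors are entrywise. Let
$$Y=\sum_{j\in P}\frac{(wf)(O)+w_jf_j}{w(L_j)},$$
so that $U_f-\tilde f=\mathbb EY-Y$. Put $\bar f=J^{-1}\sum_a\pi_a|f_a|$, $A=\mathbb E(wf)(O)$, and $B=\mathbb Ew(O)$. Then
$$Y-\frac{AJ}B=A\sum_{j\in P}\Big(\frac1{w(L_j)}-\frac1B\Big)-\widetilde{wf}\sum_{j\in P}\frac1{w(L_j)}+\sum_{j\in P}\frac{w_jf_j}{w(L_j)}.$$
We have $|A|\le\frac32J\bar f$ and $|w(L_j)-B|\le|\tilde w|+\frac32\rho$. With $g_1=\bar fw$, $g_2=wf$ and $g_3=w|f|$, the bounds (4) give
$$|Y-AJ/B|\le3(|\tilde g_1|+|\tilde g_2|+|\tilde g_3|)+6\rho\bar f.$$

Let $v=V_\kappa(48\rho f)$. Since $w_a\le3\rho/2$, we have $V_\kappa(24g_l)\le v$ for each $l$; for $g_1$ this uses Jensen's inequality. Similarly, $\xi(48\rho\bar f)\le v$. Applying (1) to $\pm24g_l$ gives $\mathbb E\xi(24\tilde g_l)\le2(e^v-1)$. By convexity,
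$$\mathbb E\xi(Y-\mathbb EY)\le\mathbb E\xi\big(2(Y-AJ/B)\big)\le2(e^v-1).$$
Since $Y-\mathbb EY$ is centered, $\mathbb Ee^{\mathbb EY-Y}\le1+2(e^v-1)\le e^{2v}$. ∎

The next lemma supplies curvature without any bound on the scores.

**Lemma 2.** *Let $p$ be a probability vector with $p(f\le0)\ge1/6$ and $p(f\ge0)\ge1/6$. Put $m=\log\mathbb E_pe^f$ and $G(f)=m-\mathbb E_pf$. Then*
$$G(f)\ge\tfrac16\zeta(-m),\qquad G(f)\ge\tfrac1{18}\log\big(1+\mathbb E_p\zeta(f)\big).$$

*Proof.* We have $G(f)=\mathbb E_p\zeta(f-m)$. Restricting to $\{f\le0\}$ if $m\ge0$, and to $\{f\ge0\}$ otherwise, gives the first bound.

Also, $\log(1+\zeta(m))\le e\,\zeta(-m)$. For $m\le0$ this follows from $\zeta(m)\le\zeta(-m)$. For $0\le m\le1$, use $\zeta(m)\le m^2\le e\zeta(-m)$. For $m\ge1$, use $\log(1+\zeta(m))\le m\le e\zeta(-m)$.

Since $\mathbb E_p\zeta(f)=\zeta(m)+G(f)$, we obtain $\log(1+\mathbb E_p\zeta(f))\le(6e+1)G(f)$. ∎

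The main step bounds the log ratio, for every positive set, by a derivative minus an additive penalty.

**Lemma 3.** *For every $x$ there are deterministic vectors $f$ and $\varphi\ge0$ such that, for every $J$-set $P$,*
$$\log\frac{Q_x(P)}{Q_{x^*}(P)}\le U_f-c_1\varphi(O),\tag{5}$$
*where $c_1\in(0,1]$ is absolute. With $\Phi=\sum_a\varphi_a$, they satisfy*
$$\Phi\ge\tfrac23d(x),\qquad \gamma\varphi_a\le C,\qquad \pi_a\xi(\gamma f_a)\le C\gamma\varphi_a.\tag{6}$$

*Proof.* **Step 1: normalization.** Write $\Delta=x+s-x^*$. First choose $s$ so that zero is a $\pi$-weighted median of $\Delta$. Consider $\Sigma=\sum_a\min\{\pi_ae^{\Delta_a},1\}$.

- *Case I.* If $\Sigma\le32J$, keep this $s$ and set $A=7$.
- *Case II.* Otherwise, decrease $s$ until $\Sigma=32J$, and set $A=0$.

Define
$$f_a=\min\Big\{\max\{\Delta_a,-A\},\ \frac{\log(1/\pi_a)+40}{\gamma}\Big\},$$
$$\delta_a=\min\{\pi_a\zeta(f_a),1\},\qquad \varphi_a=\delta_a+\pi_a\zeta(\gamma f_a)/\gamma.$$
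In both cases, zero is a $\pi$-median of $f$. Since $\pi(P)\le J/4$, (4) shows that every $p_j$ satisfies the hypotheses of Lemma 2, for both $f$ and $\gamma f$.

Let $y_a=\min\{\max\{e^{\Delta_a},1\},1/\pi_a\}$. Then
$$\pi_ay_a\le1,\qquad \sum_a\pi_ay_a\le33J,\qquad \gamma f_a\le\log y_a+40\cdot\mathbf 1\{f_a>0\}.\tag{7}$$
Since $f_a\ge-7$, it follows that
$$\delta_a+\pi_a\zeta(\gamma f_a)\le C\pi_ay_a.\tag{8}$$

**Step 2: proof of (6).** The second bound follows from (8). The third holds because $\xi\le C\zeta$ on $[-7,\infty)$.

For the first bound in Case I, use $(1-e^{t/2})^2\le\zeta(t)$ to get
$$\big(\sqrt{w_a}-\sqrt{\min\{w_ae^{\Delta_a},1\}}\big)^2\le\min\{w_a\zeta(f_a),1\}\le\tfrac32\delta_a.$$
This remains valid at the lower truncation because $\zeta(-7)\ge1$. It remains valid at the upper truncation because there $w_ae^{f_a}\ge1$.

In Case II, $\zeta(t)\ge e^t/2-1$ gives $\sum_a\delta_a\ge15J$. On the other hand, $d(x)\le\sum_aw_a\le3J/2$.

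**Step 3: the normalizer.** Fix $j\in P$ and use the notation of Lemma 2 with $p=p_j$. We claim that
$$\log\mathbb E_pe^\Delta\ge m-G(f)/2=\mathbb E_pf+G(f)/2.\tag{9}$$

In Case I, let $q=p(f=-7)$. Then $\mathbb E_pe^\Delta\ge e^m-e^{-7}q$ and $e^m\ge1/6$. So the left side of (9) is at least $m-12e^{-7}q$. Lemma 2 gives $G(f)\ge q/36\ge24e^{-7}q$.

In Case II, (4) gives $e^m\ge\frac{2}{3J}(32J-J)>e^3$, so $G(f)\ge1/3$. Since $\mathbb E_pe^\Delta\ge e^m-1$, the left side of (9) is at least $m-1/6$. This proves the claim.

Convexity gives $G(f)\ge G(\gamma f)/\gamma$. By Lemma 2 and (4),
$$18\,G(f)\ge\max\Big\{\log\Big(1+\frac{2\delta(O)}{3J}\Big),\ \frac1\gamma\log\Big(1+\frac2{3J}\sum_{a\in O}\pi_a\zeta(\gamma f_a)\Big)\Big\}.$$
By (7) and (8), the arguments of both logarithms are bounded by an absolute constant. Hence $G(f)/2\ge c_1\varphi(O)/J$ for an absolute $c_1>0$. As $\gamma\Phi\le CJ$, we may decrease $c_1$ so that also $c_1\gamma\Phi/J\le1$. We have obtained
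$$\log\mathbb E_{p_j}e^\Delta\ge\Psi_j:=\mathbb E_{p_j}f+c_1\varphi(O)/J.$$

**Step 4: the numerator.** The $j$-th factor of $Q_x/Q_{x^*}$ is $R_j=e^{\Delta_j}/\mathbb E_{p_j}e^\Delta$. If $\Delta_j\le f_j$, then $\log R_j\le f_j-\Psi_j$.

Otherwise $f_j$ equals its upper truncation level. By (4), (7) and $p_j(f>0)\le5/6$,
$$\gamma\Psi_j\le\log66+\tfrac56\cdot40+1<39.$$
The definition of $\gamma$ and $\pi_j\le\rho$ give $\gamma^{-1}\log(1/\pi_j)\ge\log(J/\pi_j)$. Therefore
$$f_j-\Psi_j\ge\log(J/\pi_j)+1\ge\log\frac1{p_j(j)}\ge\log R_j.$$
Summing over $j\in P$ proves (5). ∎

**Proof of part (i).** Since $\varphi(O)\ge\frac34\Phi-\tilde\varphi$, the right side of (5) is at most
$$\tilde f+(U_f-\tilde f)+c_1\tilde\varphi-\tfrac34c_1\Phi.$$
By Hölder's inequality, (1) and Lemma 1, the logarithm of the left side of (2) is at most
$$-\tfrac34c_1\eta\Phi+\tfrac13\big[V_\kappa(3\eta f)+2V_\kappa(36\eta f)+V_\kappa(3\eta\varphi)\big].$$
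Write $\eta=\epsilon\gamma/\kappa$ with $\epsilon\le1/36$. By (3) and (6), the bracket is at most $C\epsilon^2\gamma\Phi/\kappa=C\epsilon\eta\Phi$. For $\epsilon$ below an absolute constant, the whole expression is at most $-c_1\eta\Phi/2\le-c_1\eta d(x)/3$.

**Proof of part (ii).** By $\log t\le t-1$ and (4), every vector $g$ satisfies
$$\log(Q_{x^*+g}/Q_{x^*})\ge U_g-2\sum_a\pi_a\zeta(g_a).$$
The hypothesis therefore gives $\log\mathbb Ee^{\eta U_g}\le2\eta\sum_a\pi_a\xi(g_a)$. Take $g=2f/\eta$, and apply Cauchy–Schwarz and Lemma 1:
$$\log\mathbb Ee^{\tilde f}\le\eta\sum_a\pi_a\xi(2f_a/\eta)+V_\kappa(96\rho f).$$
If $\kappa>16/\eta$ and $\rho\le1/192$, each term is at most $\frac12V_{\kappa/2}(f)$ by (3). This contradicts the minimality of $\kappa$.

**Proof of part (iii).** Partition the items into bundles of size $s$, and let $P$ be the union of $J/s$ uniformly chosen bundles. Proposition 1 applied to the bundles, followed by convexity of $\xi$, gives $\kappa\le2s$. Condition (1) implies $\mathrm{Var}(\tilde f)\le\kappa\sum_a\pi_af_a^2$. Taking $f$ to be the indicator of a bundle gives $\kappa\ge3s/4$.

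By symmetry and uniqueness, $x^*$ is constant, so $Q_{x^*}=(M-J+1)^{-J}\le M^{-J/2}$. A fixed admissible set $P_0$ has probability at least $(\rho/e)^{J/s}\ge\rho^{2J/s}$. Sending its scores to infinity makes $Q_x(P_0)\to1$. The supremum of the left side of (2) is therefore at least $\rho^{2J/s}M^{\eta J/2}$. This exceeds one when $\eta>4\gamma/s$, and $4\gamma/s\le8\gamma/\kappa$. ∎

### Proof of Theorem 3

We use the change-of-measure argument of Zhang (2006). By Theorem 2 and independence across users, each fixed $X$ satisfies
$$\mathbb E\exp\{c\eta d(X)-\eta[L(X)-L(X^*)]\}\le1.$$
Integrate over $\Pi$, and apply the Gibbs variational formula and Jensen's inequality. For any data-dependent distribution $\Pi'$,
$$c\,\mathbb E\,\mathbb E_{\Pi'}d(X)\le\mathbb E\Big[\mathbb E_{\Pi'}\{L(X)-L(X^*)\}+\eta^{-1}\mathrm{KL}(\Pi'\|\Pi)\Big].\tag{10}$$
The tempered posterior minimizes the bracket, which proves the first claim.

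For the second, let $\Pi$ be uniform on the cover, and let $\Pi'$ be the point mass at a cover element $X'$ within $\epsilon$ of $\hat X$. Then $L(X')\le L(\hat X)+2NJ\epsilon$. Passing from $X'$ to $\hat X$ changes each fitted square root in the definition of $d_i$ by a relative amount at most $\epsilon$. Thus
$$\sqrt{d_i(\hat X_i)}\le2\sqrt{d_i(X_i')}+\epsilon\sqrt{3J/2}.$$
Substituting these bounds in (10) and using the optimality of $\hat X$ completes the proof. ∎

### Proof of Theorem 4

**Part (i).** Shift $f$ so that $\sum_a\pi_af_a=0$, and put $\sigma^2=\sum_a\pi_af_a^2$. Expanding (1) and Lemma 1 to second order, with $\kappa\le2$, gives
$$\mathrm{Var}(\tilde f)\le2\sigma^2,\qquad\mathrm{Var}(U_f-\tilde f)\le C\rho^2\sigma^2.$$
A uniformly chosen positive has law $p_j$ given the other positives. Using this, (4), and $\Pr(a,a'\in O)\ge1/2$, we get
$$\mathbb E[U_f\tilde f]=\mathbb E\sum_{j\in P}\mathrm{Var}_{p_j}(f)\ge\frac2{9J}\,\mathbb E\sum_{a,a'\in O}\pi_a\pi_{a'}(f_a-f_{a'})^2\ge\frac29\sigma^2.$$
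Hence the efficiency is at least $c$, and Cauchy–Schwarz gives $\mathrm{Var}(\tilde f)\ge c\sigma^2$. Finally,
$$1-\mathrm{corr}^2(U_f,\tilde f)\le\mathrm{Var}(U_f-\tilde f)/\mathrm{Var}(\tilde f)\le C\rho^2.$$

**Part (ii).** Take a head $H$ of $h$ items with score $0$, and a tail $T$ of $M-h$ items with score $-t<0$. All click probabilities are at most $J/h$. Let $f$ take two opposite nonzero values equally often on $H$, and likewise on $T$.

Put $F_H=f(P\cap H)$, $F_T=f(P\cap T)$ and $m=|P\cap T|$. Given $m$, the variables $F_H$ and $F_T$ are independent and centered. Let $\delta=h/|T|$, and choose the two amplitudes so that $\mathbb EF_H^2=1$ and $\mathbb EF_T^2=\delta$.

Write $g=-\psi'$. Since $\psi$ is monotone and bounded below, there are arbitrarily large $t$ such that $g(\pm t)$ exist and $g(t)\le\delta g(0)$. Counting the four kinds of pairs, the negative derivative of the loss is $U=c_HF_H+c_TF_T$, where
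$$c_H=g(0)h+g(t)(|T|-m)+g(-t)m,$$
$$c_T=g(0)|T|+g(t)(J-m)+g(-t)(h-J+m).$$
In particular, $\mathbb EU=0$ and $c_T\ge\underline c:=g(0)|T|+g(-t)$.

As $t\to\infty$, we have $\Pr(m>0)\to0$ while $F_H$ stays bounded. So we can also require $\mathbb E[mF_H^2]\le\delta$. Then $\mathbb E[c_HF_H^2]\le2\delta\underline c$ and $\mathbb EU^2\ge\mathbb E[c_T^2F_T^2]\ge\delta\underline c^2$. Consequently,
$$0\le\mathbb E[U\tilde f]\le2\delta\underline c+\sqrt{\delta\,\mathbb EU^2}\le3\sqrt{\delta\,\mathbb EU^2}.$$
Since $\mathrm{Var}(\tilde f)\ge1$, the efficiency is at most $9\delta$. ∎

### Proof of Theorem 5

We choose $b\le1/2$ below. The constants in the intermediate estimates do not depend on $b$.

**The instance.** The head $H$ has $16J$ items with $\beta_a=0$. Half have $v_a=b$ and half have $v_a=-b$. The remaining items form the tail $T$, with $v_a=0$ and $\beta_a=-\log|T|$. Half of the users have $u_i=1$ and half have $u_i=-1$.

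Let $S_i=P_i\cap T$. The elementary symmetric polynomials $e_l$ of the head weights satisfy
$$e^{-b}\,\frac{16J-l+1}{l}\le\frac{e_l}{e_{l-1}}\le e^{b}\,\frac{16J-l+1}{l}.$$
Since $\Pr(|S_i|=m)\propto e_{J-m}\binom{|T|}m|T|^{-m}$, successive probabilities have ratio at most $1/9$, and the first ratio is at least $1/27$. Thus $\Pr(|S_i|=1)\ge c$ and $\mathbb E|S_i|\le1/2$. The law of $S_i$ is symmetric in the tail items and is the same for both types of user.

Let $\pi_+$ and $\pi_-$ be the click probabilities of a favored and a disfavored head item. Exchanging two items shows that $\pi_-\le\pi_+\le e^{2b}\pi_-$ and that tail items have probability at most $\pi_-$. Hence $c\le\pi_-\le\pi_+\le e/16<1/4$. For a favored $j$ and a disfavored $k$, the same exchange and symmetry give
$$\pi_+-\pi_-=(1-e^{-2b})\Pr(j\in P,\ k\notin P)\ge\tfrac78(1-e^{-2b})\pi_+\ge cb.\tag{11}$$

**Part (i).** Take $\rho=1/4$ and $\kappa\le2$, so that $1/\eta\le C\log J$. At scale $\epsilon=1/J$, the class has a cover with
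$$\log\mathcal N\le C(N\log J+M\log M)\le CN\log J.$$
Theorem 3 gives $\mathbb Ed(\hat X)/N\le C\log^2J$. The laws are ordered, so Theorem 1 and Jensen's inequality give the claim.

**Part (ii), Step 1: counts.** Let $N_{jk}$ count users with $j$ positive and $k$ unobserved, and let $N_j$ count users with $j$ positive. Fix $\epsilon\in(0,1/2)$. By Chernoff's inequality and a union bound, if $N\ge C\epsilon^{-2}M\log M$, the following hold with probability at least $1-1/M$:

- $N_{jk}\ge cN/M$ for all distinct items $j,k$.
- For distinct $j,k\in T$, $N_{jk}$ is within a factor $1\pm\epsilon$ of their common mean, and $N_j\le CN/M$.
- For each $j\in T$, at least $cN/M$ users of each type have $S_i=\{j\}$.

We work on this event.

**Step 2: a competitor that fits the tail clicks.** Give head items $\beta=v=0$. Give tail items $\beta=-\log M$ and $v=\pm b$, split as evenly as possible. Set $u_i=\mathrm{sign}(v_j)$ if $S_i=\{j\}$, and $u_i=0$ otherwise.

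Each user with one tail click saves at least $\lfloor|T|/2\rfloor(\log2-\psi(2b))$ on pairs inside the tail. Pairs involving the head cost at most $CN(J^2+J\log M)$ in total. So the minimum BPR loss is at most
$$\log2\sum_{j\ne k\in T}N_{jk}-cbMN+CN(J^2+J\log M).\tag{12}$$

**Step 3: tail clicks exert a large force at every minimizer.** From now on, $(\beta,u,v)$ denotes a global minimizer. For $j\in T$, put
$$g_j=\frac1{|T|}\sum_{k\in T}\psi'(\beta_j-\beta_k)(v_j-v_k),$$
so $|g_j|\le2b$. By convexity of $\psi$, the loss of the minimizer on pairs inside the tail is at least
$$\sum_{j\ne k\in T}N_{jk}\psi(\beta_j-\beta_k)-|T|\sum_{j\in T}N_j|g_j|-2b\sum_i|S_i|^2.$$
Since $\psi(t)+\psi(-t)\ge2\log2$, the first sum is at least $\log2\sum N_{jk}-C\epsilon MN$. Also, $\sum_i|S_i|^2\le CJN$.

Compare this with (12). If $\epsilon$ and $(J^2+J\log M)/M$ are sufficiently small multiples of $b$, then
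$$\frac1{|T|}\sum_{j\in T}|g_j|\ge c_2b$$
for an absolute $c_2>0$. Now fix $b=\min\{c_2/4,1/2\}$, then $\epsilon$, and then a sufficiently large $C$ in the theorem.

Call $j\in T$ *dominant* if $|g_j|\ge c_2b/2$. At least a fraction $c_2/4$ of the tail is dominant. Suppose $S_i=\{j\}$ with $j$ dominant. As a function of $u_i$, this user's loss on tail pairs has derivative $|T|g_j$ at zero and second derivative between $0$ and $|T|b^2$. Throughout $[-1,1]$, its derivative therefore has the sign of $g_j$ and magnitude at least $c_2b|T|/4$.

**Step 4: the other clicks cannot resist it.** By (12), the minimum loss is at most $CMN$. Since every $N_{jk}\ge cN/M$, the range of $\beta$ is at most $CM^2$. After a common shift, the constraint on $\beta$ is inactive.

Consider stationarity under a common shift of the head biases. It says that the sum of $|\psi'|$ over pairs with a head positive and a tail negative equals the sum over pairs with a tail positive and a head negative. The latter is at most $16J\sum_i|S_i|\le CJN$.

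Let $G_i$ be the sum of $|\psi'|$ over the pairs of user $i$ that involve a head item. Including pairs inside the head, we get $\sum_iG_i\le CNJ^2$. These pairs contribute at most $2bG_i$ in magnitude to the derivative in $u_i$. By Markov's inequality, this is less than $c_2b|T|/4$ for all but $CNJ^2/M$ users.

For every remaining user with $S_i=\{j\}$ and $j$ dominant, the total derivative at the minimizer is nonzero and has the sign of $g_j$. Optimality forces
$$u_i=-\mathrm{sign}(g_j),$$
regardless of the user's other $J-1$ clicks.

**Step 5: regret.** By Step 1, there are at least $cN$ disjoint pairs of users of opposite types who have the same dominant item as their only tail click. Since $M/J^2$ is sufficiently large, at least half of these pairs contain no exceptional user from Step 4.

The two users in each such pair have identical fitted scores and receive the same list. Their precisions sum to at most $\pi_++\pi_-$, while each could achieve $\pi_+$. By (11), their regrets sum to at least $cb$. Averaging over all users proves the claim. ∎

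## References

Anari, N.; Jain, V.; Koehler, F.; Pham, H. T.; and Vuong, T.-D. 2021. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

Besag, J. 1975. Statistical analysis of non-lattice data. *The Statistician* 24.

Borcea, J.; Brändén, P.; and Liggett, T. M. 2009. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society* 22.

Cryan, M.; Guo, H.; and Mousa, G. 2021. Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability* 49.

Duchi, J.; Mackey, L.; and Jordan, M. I. 2010. On the consistency of ranking algorithms. In *ICML*.

Godambe, V. P. 1960. An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics* 31.

Gupta, N.; Khatri, D.; Rawat, A. S.; Bhojanapalli, S.; Jain, P.; and Dhillon, I. 2024. Dual-encoders for extreme multi-label classification. In *ICLR*.

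Hájek, J. 1964. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35.

Khetan, A., and Oh, S. 2016. Data-driven rank breaking for efficient rank aggregation. *Journal of Machine Learning Research* 17.

Koehler, F.; Heckett, A.; and Risteski, A. 2023. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*.

Ma, J.; Yi, X.; Tang, W.; Zhao, Z.; Hong, L.; Chi, E. H.; and Mei, Q. 2021. Learning-to-rank with partitioned preference: Fast estimation for the Plackett-Luce model. In *AISTATS*.

Oh, S.; Thekumparampil, K. K.; and Xu, J. 2015. Collaboratively learning preferences from ordinal data. In *NeurIPS*.

Rendle, S., and Freudenthaler, C. 2014. Improving pairwise learning for item recommendation from implicit feedback. In *WSDM*.

Rendle, S.; Freudenthaler, C.; Gantner, Z.; and Schmidt-Thieme, L. 2009. BPR: Bayesian personalized ranking from implicit feedback. In *UAI*.

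van Erven, T.; Grünwald, P.; Mehta, N.; Reid, M.; and Williamson, R. 2015. Fast rates in statistical and online learning. *Journal of Machine Learning Research* 16.

Wang, C.; Zhu, H.; Zhu, C.; Qin, C.; and Xiong, H. 2020. SetRank: A setwise Bayesian approach for collaborative ranking from implicit feedback. In *AAAI*. arXiv:2002.09841.

Wu, L.; Hsieh, C.-J.; and Sharpnack, J. 2018. SQL-Rank: A listwise approach to collaborative ranking. In *ICML*.

Zhang, T. 2006. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* 52.
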